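\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\extr}{extr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Short proofs of convex hull theorems for rank-one sets\\ with linear side constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorems of Dey, Kocuk and Santana on nonnegative rank-1 matrices subject to linear inequalities. We prove their polyhedral theorem by a direct chain of inclusions, with no perturbation of extreme points. We then prove their two second-order cone theorems together, without the theorem on quadratic equations over polytopes on which the original proofs rest. Cramer's rule places every extreme point on one of polynomially many rational quadratic arcs, and each arc contributes one three-dimensional cone. This gives an explicit formulation and an exact polynomial-time optimization algorithm. Finally, we derive two known convex hull results for the pooling problem in a few lines each.
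\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the products of variables in a quadratically constrained quadratic program are collected in a matrix, the constraints become linear, apart from a rank condition. This led Dey, Kocuk and Santana~\cite{DKS} to the set
\begin{equation}\label{eq:U}
\cU:=\left\{W\in\mathbb{R}^{n_1\times n_2}_+ \,\middle|\, \langle A^k,W\rangle\le b_k\ \ \forall k\in\{1,\dots,m\},\ \rank(W)\le 1\right\},
\end{equation}
where $\langle A,W\rangle=\sum_{i,j}A_{ij}W_{ij}$.

Their main theorem \cite[Theorem~1]{DKS}, from which their relaxations of the pooling problem are built, concerns constraint matrices $A^k=\alpha^k\beta^\top$ with a common positive factor $\beta$. It says that $\conv(\cU)$ is polyhedral, lists its vertices and gives a compact extended formulation. The proof classifies extreme points twice by perturbation, first for $\cU$ and then for the extended formulation.

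They also show that $\conv(\cU)$ is second-order cone representable (SOCr) when $\cU$ is bounded and either $m=2$, or all $A^k$ are nonnegative combinations of two positive matrices $\beta\beta^\top$ and $\delta\delta^\top$ \cite[Theorems~2 and~3]{DKS}. Both proofs end by invoking the theorem of Santana and Dey~\cite{SD} that the solutions of a quadratic equation in a polytope have an SOCr convex hull. A later result of Jalilian and Kocuk~\cite{JK} relies on the same theorem.

\subsection{Contributions}
Section~\ref{sec:general} proves all three theorems in full, including their complexity claims. The main theorem is Theorem~\ref{thm:poly} below. The other two are special cases of Theorem~\ref{thm:soc}, which allows any number of constraint matrices from a two-dimensional space. The only outside tools are basic linear programming and Minkowski's theorem that a compact convex set in $\mathbb{R}^n$ is the convex hull of its extreme points.

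Section~\ref{sec:pool} applies these arguments to two sets from the pooling problem. Section~\ref{sec:compare} records which ideas are borrowed and which steps of the earlier proofs have been removed.

\section{General results}\label{sec:general}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, $e$ for the all-ones vector and $W^j$ for column $j$ of $W$. By $\extr(S)$ we mean the set of extreme points of $\conv(S)$; these all belong to $S$. A set is SOCr if it is a projection of a set defined by finitely many linear and second-order cone constraints. Complexity statements refer to rational data.

\subsection{The case with a polyhedral convex hull}

\begin{theorem}[{\cite[Theorem~1]{DKS}}]\label{thm:poly}
Let $A^k=\alpha^k\beta^\top$ for $k\in[m]$, where $\alpha^k\in\mathbb{R}^{n_1}$ and $\beta\in\mathbb{R}^{n_2}$ has positive entries. Assume that
\begin{equation}\label{eq:rec}
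\{u\in\mathbb{R}^{n_1}_+ \mid (\alpha^k)^\top u\le 0\ \ \forall k\in[m]\}=\{0\},
\end{equation}
and put $P:=\{x\in\mathbb{R}^{n_1}_+ \mid (\alpha^k)^\top x\le b_k\ \ \forall k\in[m]\}$. Then:
\begin{enumerate}
\item $\conv(\cU)$ is a polytope.
\item $\extr(\cU)=\{\gamma e_j^\top \mid j\in[n_2],\ \gamma\in\extr(\beta_j^{-1}P)\}$.
\item $\conv(\cU)$ is the projection onto $W$ of the system
\begin{equation}\label{eq:ext}
W\ge0,\quad t\ge 0,\quad \sum_{j=1}^{n_2}t_j=1,\quad
\beta_j(\alpha^k)^\top W^j\le b_kt_j\quad\forall k\in[m],\ j\in[n_2].
\end{equation}
In particular, linear optimization over $\cU$ takes polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be the projection of \eqref{eq:ext}, and let $F_j$ consist of the members of $\cU$ that vanish outside column $j$. For $W\ge0$, the side constraints say that $W\beta\in P$. Hence $F_j=\{\beta_j^{-1}xe_j^\top\mid x\in P\}$, which is a polytope by \eqref{eq:rec}. We claim that
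\begin{equation}\label{eq:chain}
\cU\ \subseteq\ Q\ \subseteq\ \conv(F_1\cup\dots\cup F_{n_2})\ \subseteq\ \conv(\cU).
\end{equation}

For the first inclusion, write $W\in\cU$ as $xy^\top$ with $x,y\ge0$ and $\beta^\top y=1$. Then $x=W\beta\in P$. With $t_j:=\beta_jy_j$ we have $\beta_jW^j=t_jx$, so \eqref{eq:ext} holds.

For the second, let $(W,t)$ satisfy \eqref{eq:ext}. If $t_j=0$, then $W^j=0$ by \eqref{eq:rec}. If $t_j>0$, then $\beta_jW^j/t_j\in P$. Therefore
\begin{equation}\label{eq:split}
W=\sum_{j:\,t_j>0}t_j\,\frac{W^je_j^\top}{t_j},\qquad\text{where}\quad \frac{W^je_j^\top}{t_j}\in F_j .
\end{equation}

The third inclusion holds because $F_j\subseteq\cU$. Since $Q$ is convex, the last three sets in \eqref{eq:chain} are equal. This proves (i) and (iii), and an optimal point of $\cU$ is found by solving one linear program over each $F_j$.

It also shows that every extreme point of $\conv(\cU)$ is a vertex of some $F_j$. Conversely, by nonnegativity, a convex combination of points of $\cU$ that vanishes outside column $j$ uses only points of $F_j$. So $F_j$ is a face of $\conv(\cU)$, and (ii) follows.
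\end{proof}

\subsection{The cases with second-order cone representable convex hulls}

We call a set of matrices an \emph{arc} if it has the form $\{N(\tau)/d(\tau)\mid 0<\tau<1\}$, where $N$ is a matrix polynomial and $d$ is a real polynomial, both of degree at most two, and $d>0$ on $(0,1)$. A single point is an arc. After an affine change of parameter, any bounded open interval can serve in place of $(0,1)$. All arcs are convexified by the same cone,
\[
\cK:=\left\{(z_0,z_1,z_2)\in\mathbb{R}^3 \,\middle|\, \|(2z_1,\,z_0-z_2)\|_2\le z_0+z_2,\ \ z_2\le z_1\right\}.
\]
The next lemma is a degree-two version of the moment representation of rational curves; see~\cite{Henrion}.

\begin{lemma}\label{lem:arcs}
Let $S$ be compact, and suppose that $\extr(S)$ is covered by $R$ arcs contained in $S$, given by $N_r(\tau)=\sum_{h=0}^2N_{rh}\tau^h$ and $d_r(\tau)=\sum_{h=0}^2d_{rh}\tau^h$ for $r\in[R]$. Then $W\in\conv(S)$ if and only if
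\begin{equation}\label{eq:soc}
(W,1)=\sum_{r=1}^R\sum_{h=0}^2 z_{rh}\,(N_{rh},d_{rh})\qquad\text{for some }(z_{r0},z_{r1},z_{r2})\in\cK,\ r\in[R].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $S\neq\emptyset$. The norm inequality in $\cK$ says that $z_0,z_2\ge0$ and $z_1^2\le z_0z_2$. Thus $z_0=0$ forces $z=0$ in $\cK$, and the slice $z_0=1$ is the region $z_1^2\le z_2\le z_1$ between a parabola and its chord. So $\cK$ is the conic hull of $\{(1,\tau,\tau^2)\mid 0\le\tau\le1\}$, and the right side of \eqref{eq:soc} ranges over the conic hull of the points
\begin{equation}\label{eq:gen}
(N_r(\tau),d_r(\tau)),\qquad r\in[R],\quad 0\le\tau\le1 .
\end{equation}
This conic hull equals $C:=\{\lambda(W,1)\mid\lambda\ge0,\ W\in\conv(S)\}$. Indeed, $C$ is a closed convex cone, as $\conv(S)$ is compact. It contains the points \eqref{eq:gen} for $0<\tau<1$, and hence also for $\tau=0,1$. Conversely, by Minkowski's theorem $C$ is generated by the points $(W,1)$ with $W\in\extr(S)$, and these are positive multiples of points in \eqref{eq:gen}.
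\end{proof}

\begin{theorem}\label{thm:soc}
Suppose that $\cU$ is bounded and that $A^1,\dots,A^m$ span a linear space of dimension at most two. Then $\conv(\cU)$ is SOCr, with a representation \eqref{eq:soc} in which $R=O(m^2n_1^2n_2^2)$. Moreover, linear optimization over $\cU$ can be carried out exactly in polynomial time, with $m$ part of the input.
\end{theorem}

Taking $m=2$ gives \cite[Theorem~2]{DKS}. Taking the $A^k$ in the span of $\beta\beta^\top$ and $\delta\delta^\top$ gives \cite[Theorem~3]{DKS}, whose complexity claim is stated for fixed $m$.

\begin{proof}
The set $\cU$ is closed, hence compact. We construct the arcs required by Lemma~\ref{lem:arcs}.

Let $\hat W=\hat x\hat y^\top\in\extr(\cU)$ be nonzero, where $\hat x,\hat y\ge0$ have supports $I$ and $J$. The injective linear map $y\mapsto\hat xy^\top$ sends the polyhedron $\{y\ge0\mid \hat x^\top A^ky\le b_k\ \forall k\in[m]\}$ into $\cU$, so $\hat y$ is a vertex of this polyhedron. Hence there is a set $K$ of $|J|$ constraints such that the nonzero entries of $\hat y$ solve the \emph{nonsingular} system
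\begin{equation}\label{eq:basis}
\sum_{j\in J}(\hat x^\top A^ke_j)\,y_j=b_k\qquad\forall k\in K.
\end{equation}
The matrices $A^k$, $k\in K$, are then linearly independent, so $|J|\le2$. By symmetry, $|I|\le2$.

\smallskip
\noindent\textbf{One row or one column.} If $I=\{i\}$, we scale the factors so that $\hat x=e_i$. Then \eqref{eq:basis} determines $\hat W$ from $(i,J,K)$. The case $|J|=1$ is symmetric. We list the matrices determined by all such triples, add the zero matrix, and keep those that lie in $\cU$ as one-point arcs.

\smallskip
\noindent\textbf{Two rows and two columns.} Here we let the first factor move and solve \eqref{eq:basis} by Cramer's rule. For any ordered pairs $(i,i')$, $(j,j')$, $(k,k')$ of distinct indices, define $x(\tau):=(1-\tau)e_i+\tau e_{i'}$ and
\[
M(\tau):=\begin{bmatrix}x(\tau)^\top A^ke_j & x(\tau)^\top A^ke_{j'}\\ x(\tau)^\top A^{k'}e_j & x(\tau)^\top A^{k'}e_{j'}\end{bmatrix},
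\qquad
\begin{bmatrix}y_j(\tau)\\ y_{j'}(\tau)\end{bmatrix}:=\adj(M(\tau))\begin{bmatrix}b_k\\ b_{k'}\end{bmatrix},
\]
the other entries of $y(\tau)$ being zero. The adjugate of a $2\times2$ matrix is linear in its entries, so $y(\tau)$ is affine in $\tau$. Consequently
\[
N(\tau):=x(\tau)y(\tau)^\top\qquad\text{and}\qquad d(\tau):=\det M(\tau)
\]
have degree at most two, and $T:=\{\tau\in(0,1)\mid y_j(\tau)>0,\ y_{j'}(\tau)>0\}$ is an open interval. On $T$, the matrix $N(\tau)$ is nonnegative and has rank exactly one. The identity $M\adj(M)=\det(M)\,\mathrm{Id}$ gives
\begin{equation}\label{eq:tight}
\langle A^k,N(\tau)\rangle=b_k\,d(\tau),\qquad \langle A^{k'},N(\tau)\rangle=b_{k'}\,d(\tau).
\end{equation}

Call $\tau\in T$ \emph{good} if $d(\tau)>0$ and $N(\tau)/d(\tau)\in\cU$. We claim that if some $\tau_0\in T$ is good, then all of $T$ is good. Since $d(\tau_0)\ne0$, the matrices $A^k$ and $A^{k'}$ are independent, so every $A^\ell$ is a linear combination of them. By \eqref{eq:tight}, $\langle A^\ell,N(\tau)/d(\tau)\rangle$ does not depend on $\tau$. Thus every $\tau\in T$ with $d(\tau)>0$ is good. If $d$ had a zero in $T$, then the points $N(\tau)/d(\tau)\in\cU$ would be unbounded as $\tau$ moves from $\tau_0$ to the nearest such zero, because $N$ does not vanish on $T$. So $d>0$ on $T$, which proves the claim.

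We keep the choices of indices for which $T$ is nonempty and its midpoint is good. By the claim, each gives an arc $\{N(\tau)/d(\tau)\mid\tau\in T\}\subseteq\cU$.

Now let $\hat W$ have $I=\{i,i'\}$, $J=\{j,j'\}$ and $K=\{k,k'\}$. Scale its factors so that $\hat x=x(\hat\tau)$ with $0<\hat\tau<1$. Then $M(\hat\tau)$ is the matrix of \eqref{eq:basis}, and we order $j,j'$ so that $d(\hat\tau)>0$. Cramer's rule gives $y(\hat\tau)=d(\hat\tau)\hat y$. Hence $\hat\tau\in T$ and $\hat W=N(\hat\tau)/d(\hat\tau)$. So $\hat\tau$ is good, and $\hat W$ lies on an arc that we kept. We have covered $\extr(\cU)$ by $O(m^2n_1^2n_2^2)$ arcs in $\cU$, and Lemma~\ref{lem:arcs} applies.

\smallskip
\noindent\textbf{Optimization.} The arcs have rational coefficients and are computed in polynomial time. If there are none, then $\cU=\emptyset$. Otherwise, an objective $\langle G,W\rangle$ attains its optimum over $\cU$ at an extreme point, and so at a point of an arc. The parameter interval is open, so $g'd-gd'$ vanishes there, where $g(\tau):=\langle G,N(\tau)\rangle$. The cubic terms of $g'd-gd'$ cancel. Hence either the arc has at most two candidate points, or the objective is constant on it and we take the middle parameter value. The candidate values have the form $p\pm\sqrt q$ with $p,q$ rational of polynomial size, and two such numbers are compared exactly by sign checks and squaring twice.
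\end{proof}

For example, take $n_1=n_2=2$ with the constraints $\sum_{i,j}W_{ij}\le1$ and $W_{12}-W_{21}\le0$. Then
\[
M(\tau)=\begin{bmatrix}1&1\\-\tau&1-\tau\end{bmatrix},\qquad d(\tau)=1,\qquad y(\tau)=x(\tau)=\begin{bmatrix}1-\tau\\ \tau\end{bmatrix}.
\]
The arc $x(\tau)x(\tau)^\top$ is a piece of a parabola. Its closed convex hull is the face of $\conv(\cU)$ on which both constraints are tight, so $\conv(\cU)$ is not polyhedral.

\section{Application to the pooling problem}\label{sec:pool}

\subsection{Convex hull results}

The flows through a pool form a nonnegative matrix of rank at most one, and capacities bound its row and column sums. We begin with row bounds. The following description is obtained in~\cite{DKS} by an inductive Fourier--Motzkin elimination.

\begin{proposition}[{\cite[Proposition~2(iii)]{DKS}}]\label{prop:row}
Let the side constraints of $\cU$ be $l\le We\le u$, where $0\le l\le u$ and all $u_i$ are positive and finite. Put
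\[
\lambda_j(W):=\max_{i\in[n_1]}\frac{W_{ij}}{u_i},\qquad \mu_j(W):=\min_{i:\,l_i>0}\frac{W_{ij}}{l_i},
\]
where an empty minimum is $+\infty$. Then $W\in\conv(\cU)$ if and only if
\[
W\ge0,\qquad \lambda_j(W)\le\mu_j(W)\quad\forall j\in[n_2],\qquad \sum_{j}\lambda_j(W)\le1\le\sum_j\mu_j(W).
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:poly} with $\beta=e$. For fixed $W\ge0$, system \eqref{eq:ext} asks for numbers $t_j$ with $\lambda_j(W)\le t_j\le\mu_j(W)$ and sum $1$. They exist exactly when these intervals are nonempty and their sum contains $1$.
\end{proof}

Expanding the maxima and minima gives the linear inequalities listed in~\cite{DKS}. Evaluating them solves the separation problem in $O(n_1n_2)$ operations. Next we bound rows and columns simultaneously.

\begin{proposition}[{\cite[Theorem~1]{JK}}]\label{prop:rowcol}
Let the side constraints of $\cU$ be $l\le We\le u$, $l'\le W^\top e\le u'$ and $L\le e^\top We\le U$, with all bounds finite and nonnegative. Then $\conv(\cU)$ is SOCr.
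\end{proposition}

\begin{proof}
In terms of row sums $p$, column sums $q$ and total $\sigma$, the nonzero points of the compact set $\cU$ are exactly the matrices $pq^\top/\sigma$ with
\[
l\le p\le u,\qquad l'\le q\le u',\qquad e^\top p=e^\top q=\sigma\in[L,U],\qquad\sigma>0.
\]
For fixed $q$ and $\sigma$, this matrix is an injective linear function of $p$. So at a nonzero extreme point, $p$ is a vertex of $\{p\mid l\le p\le u,\ e^\top p=\sigma\}$, and at least $n_1-1$ of its entries are at a bound. Likewise, at least $n_2-1$ entries of $q$ are at a bound. There are finitely many ways to fix $n_1-1$ entries of $p$ and $n_2-1$ entries of $q$ at bounds. For each, $p$ and $q$ are affine functions of $\sigma$, and the feasible values of $\sigma$ form a bounded interval. Its interior gives an arc $p(\sigma)q(\sigma)^\top/\sigma$, and each feasible endpoint gives a one-point arc. Add the zero matrix if it is feasible, and apply Lemma~\ref{lem:arcs}.
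\end{proof}

\subsection{Comparison with previous work}\label{sec:compare}

Table~\ref{tab:compare} sets the earlier arguments beside the present ones.

\begin{table}[ht]
\centering
\caption{Ingredients of the earlier proofs and of the proofs given here.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{6.2cm}p{5.4cm}}
Result & Earlier proof & Present proof\\
\hline
Theorem~\ref{thm:poly} & Two extreme point classifications, each followed by Minkowski's theorem & The inclusions \eqref{eq:chain}\\
Theorem~\ref{thm:soc} & Support bound, the theorem of~\cite{SD}, hulls of unions of SOCr sets & Support bound, Cramer's rule, the cone $\cK$\\
Proposition~\ref{prop:row} & Inductive Fourier--Motzkin elimination & A sum of intervals\\
Proposition~\ref{prop:rowcol} & Tight bounds, three cases, the theorem of~\cite{SD} & Tight bounds, the cone $\cK$
\end{tabular}
\end{table}

The idea behind Theorem~\ref{thm:poly} is not new. Products of a point in a polytope with a point in a simplex are commonly convexified by reducing to the vertices of the simplex and applying disjunctive programming; see \cite{TS,GADC} for pooling and \cite{DRT} in general. The rescaling in \eqref{eq:split} is the one that underlies the formulation of Balas~\cite{Balas}. The gain here is one of economy. The columns of $W$ already are the disjunctive variables, so the inclusions can be checked directly, with no prior reduction to extreme points and no general theorem on unions. The vertices are read off at the end.

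In Theorem~\ref{thm:soc}, the bound of two rows and two columns is due to~\cite{DKS}. In Proposition~\ref{prop:rowcol}, the observation about tight bounds is \cite[Lemma~1]{JK}. Both papers then call on~\cite{SD}. The proof there diagonalizes the quadratic equation, separates cases by signature and inducts over facets. It also imports a theorem on reverse convex sets and a theorem that splits the hull of an equation into the hulls of two inequalities. None of this is needed above. Closest in spirit is the work of Dey, Santana and Wang~\cite{DSW}, who reduce one bilinear equation over a box to plane conics. They treat hyperbolas and parabolas separately, using the same two imported theorems. Convexifying a rational curve through its moments is described by Henrion~\cite{Henrion}. What appears to be new is that the system \eqref{eq:basis}, which bounds the support, also supplies a rational quadratic parametrization of the extreme points.

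\section{Conclusion}

The convex hull theorems of~\cite{DKS} follow from two elementary operations. When the constraint matrices share a positive factor, one splits a matrix into its columns. When they span a two-dimensional space, one solves a $2\times2$ linear system depending on a single parameter. The second argument also writes out the conic formulation and reduces linear optimization to solving quadratic equations.

\end{document}
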